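# The Clock of ABS-SGD: A Harmonic Mean Law for Iteration Time, Batch Size and Time Complexity in Heterogeneous GPU Clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

In ABS-SGD, workers keep accumulating gradients until the running synchronization ends. Its iteration time and batch size are therefore outputs of the cluster, and existing analyses do not determine them. We determine their long-run behavior for arbitrary worker-dependent batch time distributions with a density and a finite mean. Draw one length-biased batch time per worker, and take the maximum of these and the communication time. We prove that the mean iteration time lies between one half and twice the *harmonic* mean of this maximum, and that both constants are optimal. A second formula gives every nondecreasing concave statistic of the batch size up to universal constants. It yields matching upper and lower bounds on the wall-clock complexity of non-convex optimization under this schedule. In particular, ABS-SGD never iterates more than twice as fast as bulk synchronous SGD, while rare long stalls can make it slower by a factor exponential in the number of workers.

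## 1 Introduction

Workers in a training cluster seldom finish their batches together. Bulk synchronous SGD (BSP-SGD) makes the early ones wait. Zhou, Chen and Wu [1] remove this waiting in ABS-SGD: while the previous gradients are being synchronized, each worker computes small reference batches, and after each one it checks whether the synchronization has ended.

The analysis in [1] counts iterations and assumes a bound on the batch size. This leaves a basic question open. *How long does an iteration of ABS-SGD take, and what batch size does the algorithm choose?*

The difficulty is a feedback loop. A slow batch on one worker makes the others start extra batches. Each extra batch may itself be slow and hold up the next synchronization. Iterations are thus dependent, and synchronizations do not occur at typical moments. Treating them as typical would predict an infinite mean iteration time whenever a batch time has infinite variance, which turns out to be wrong.

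We instead follow the longest batch in progress and count how often its identity changes. This count controls the number of iterations, and it can be bounded without solving the feedback loop.

Our contributions are the following:

- We prove a harmonic mean law for the iteration time, with optimal constants 1/2 and 2.
- We characterize the batch size and derive the tight wall-clock complexity of long runs. A learning rate adapted to the batch size attains it.
- We show that full utilization can cost a factor exponential in the number of workers, and that this cannot happen in the cluster models simulated in [1].

## 2 Related work

Earlier work falls into three groups: accumulation during communication, wall-clock analysis of SGD, and length bias in parallel systems.

ACCO [2] also accumulates gradients until communication ends, but its analysis fixes the batch size. Al-Lawati and Draper [3] combine variable batches with delayed gradients, using epochs of fixed duration and independent batch sizes. Neither analysis contains the feedback loop.

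Dutta et al. [4] study iteration times under random computation times. For their synchronous multi-batch method they obtain a formula for exponential times and an upper bound for new-longer-than-used times. Tyurin and Richtárik [5] find the optimal time complexity for fixed computation times, and Tyurin [6] gives an implicit characterization for time-varying speeds. MindFlayer SGD [7] handles heavy tails by aborting computations. Begunov and Tyurin [8] analyze synchronous methods with uninterruptible sub-exponential times. These results do not cover a schedule in which nobody idles, nothing is aborted, and every worker joins every synchronization. For that schedule we give explicit matching bounds with no tail condition beyond a finite mean.

The overshoot and length bias caused by a deadline are well understood in parallel simulation [9, 10]. There the deadline is given, whereas here each deadline is produced by the previous overshoots. Our stall example parallels the classical contrast between operation-dependent and time-dependent failures in unbuffered production lines, which goes back to Buzacott (see [11]). Those formulas concern machines that are either up or down, and do not treat general batch times.

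Our proofs borrow Erickson's renewal bound [12], virtual iterates for delayed SGD [13], and the hard function of Arjevani et al. [14].

## 3 Preliminary

### 3.1 Problem definition

A cluster of $N$ workers minimizes $f:\mathbb R^d\to\mathbb R$ from $x_0=0$, where $f(0)-\inf f\le\Delta$. The cost $\mathcal T_\varepsilon$ is the wall-clock time at which an iterate with $\|\nabla f(x_t)\|^2\le\varepsilon$ first becomes available.

### 3.2 Notations

- $M_r$ is the number of samples in a reference batch, which we call a batch for short.
- $X_i>0$ is the batch time of worker $i$. We write $\mu_i=\mathbb EX_i$ and $\Lambda=\sum_{i=1}^N1/\mu_i$.
- $\hat X_i$ is the length-biased batch time, defined by $\mathbb Eh(\hat X_i)=\mathbb E[X_ih(X_i)]/\mu_i$. Variables of different workers are independent.
- $\kappa_i(z)=z/\mathbb E\min(X_i,z)$. Up to a factor 2, this is the expected number of batches that a fresh worker starts within time $z$.

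## 4 Assumptions

**Assumption 1** (Smoothness) The gradient $\nabla f$ is $L$-Lipschitz.

**Assumption 2** (Stochastic Gradient) Samples are independent, $\mathbb Eg(x;\xi)=\nabla f(x)$, and $\mathbb E\|g(x;\xi)-\nabla f(x)\|^2\le\sigma^2$.

**Assumption 3** (Batch Time) Batch times are independent of each other and of the samples. Those of worker $i$ are distributed as $X_i$, which has a density and a finite mean. A batch cannot be interrupted.

**Assumption 4** (Communication Time) A synchronization, including the update, ends $c>0$ time units after the last worker joins it.

Under these assumptions, the mean iteration time of BSP-SGD with one batch per worker is
$$R_{\rm BSP}=c+\mathbb E\max_iX_i .$$

## 5 Algorithm

Algorithm 1 restates ABS-SGD [1], allowing the learning rate to vary.

> **Algorithm 1** ABS-SGD
>
> Set $\bar G_{-1}=0$ and $x_{-1}=x_0$. In iteration $t=0,1,\dots$, each worker does the following.
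>
> 1. Join the synchronization that computes $\bar G_{t-1}$, the average of all sample gradients of iteration $t-1$.
> 2. Meanwhile, compute batches at $x_t$. Stop at the end of a batch if the synchronization has ended.
> 3. Set $x_{t+1}=x_t-\gamma_{t-1}\big(\bar G_{t-1}+\lambda\,\bar G_{t-1}\odot\bar G_{t-1}\odot(x_t-x_{t-1})\big)$.

Since worker $i$ never idles, its batch boundaries form a renewal process $\Pi_i$ started at $0$. Let $S_t$ be the *synchronization time* at which $x_t$ becomes available. Worker $i$ enters iteration $t$ at its first boundary in $[S_t,\infty)$, so
$$S_0=0,\qquad S_{t+1}=\Phi(S_t),\qquad \Phi(s)=c+\max_{1\le i\le N}\min\big(\Pi_i\cap[s,\infty)\big).\tag{1}$$
The batch size of iteration $t$ is $M_rK_t$, where
$$K_t=\sum_{i=1}^N\big|\Pi_i\cap[S_t,S_{t+1})\big|.$$

Neither $S_t$ nor $K_t$ depends on Step 3. We call a replacement for Step 3 *zero-respecting* if every nonzero coordinate of $x_t$ is nonzero in some sample gradient of an earlier iteration. This covers all learning rates, all values of $\lambda$, momentum and Adam.

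## 6 Theoretical analysis

Put $\hat X_0=c$ and define
$$Z=\max_{0\le j\le N}\hat X_j,\qquad H=\frac1{\mathbb E[1/Z]}.$$

**Theorem 1** Under Assumptions 3–4, $S_t/t$ converges almost surely to a constant $R$, and
$$\tfrac12H\le R\le 2H.$$
Neither constant can be improved. The long-run average of $K_t$ is $\Lambda R$.

**Proof** See the Appendix.

BSP-SGD pays an arithmetic mean of a maximum of ordinary batch times. ABS-SGD pays a harmonic mean of a maximum of length-biased ones. The next result compares the two iteration times directly.

**Proposition 2** Under Assumptions 3–4, $R\ge R_{\rm BSP}/2$. Suppose in addition that each $X_i$ is new-longer-than-used, meaning that $\mathbb P(X_i>y+z)\le\mathbb P(X_i>y)\,\mathbb P(X_i>z)$ for all $y,z\ge0$. Then $R\le R_{\rm BSP}$.

**Proof** See the Appendix.

The mean batch size does not determine progress, because most samples may fall in a few enormous iterations. To describe the distribution, define
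$$Z_{-i}=\max_{0\le j\le N,\ j\ne i}\hat X_j,\qquad Q=\sum_{i=1}^N\kappa_i(Z_{-i}).$$
In $Q$, each worker is credited with what it can compute while the others hold up the cluster.

**Theorem 3** Let Assumptions 3–4 hold. Let $\psi:[0,\infty)\to[0,\infty)$ be concave and nondecreasing with $\psi(0)=0$, and put $\rho(\psi)=\mathbb E[\psi(Q)/Z]$. Almost surely,
$$\frac{\rho(\psi)}{1408}\le\liminf_{u\to\infty}\frac1u\sum_{t:S_t\le u}\psi(K_t)\le\limsup_{u\to\infty}\frac1u\sum_{t:S_t\le u}\psi(K_t)\le8\rho(\psi).$$
For $\psi(k)=k$ the formula is exact: $\mathbb E[Q/Z]=\Lambda$.

**Proof** See the Appendix.

The choice $\psi(k)=\min(k,B)$ counts only the batches up to a critical number $B$ in each iteration. This gives the time complexity. Define
$$B=\max\Big(1,\frac{\sigma^2}{M_r\varepsilon}\Big),\qquad H_B=\Big(\mathbb E\,\frac{\min(1,Q/B)}{Z}\Big)^{-1}.$$

**Theorem 4** There are universal constants $C_1,C_2>0$ with the following property. For every cluster satisfying Assumptions 3–4 there is $n_0$, depending only on the cluster, such that for all $\sigma$ and $M_r$, whenever $L\Delta/\varepsilon\ge n_0$:

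(a) Under Assumptions 1–2, Algorithm 1 with $\lambda=0$ and $\gamma_t=\min(1,K_t/B)/(6L)$ satisfies, with probability at least $3/5$,
$$\mathcal T_\varepsilon\le C_2\,H_B\,\frac{L\Delta}\varepsilon .$$

(b) There is a problem satisfying Assumptions 1–2 on which every zero-respecting update rule satisfies, with probability at least $3/5$,
$$\mathcal T_\varepsilon\ge C_1\,H_B\,\frac{L\Delta}\varepsilon .$$

**Proof** See the Appendix.

The learning rate in (a) uses no knowledge of the batch time distributions. Since $Q\ge N$, we have $H_B=H$ for $B\le N$. As $B\to\infty$, we have $H_B\sim B/\Lambda$, which is linear speedup in the total throughput. The theorem covers the whole transition between these regimes.

## 7 Case studies

We evaluate the formulas analytically for three types of clusters.

### 7.1 Cluster with static heterogeneity and bounded jitter

Let $X_i\in[\tau_i,2\tau_i]$ and $z=\max(c,\max_i\tau_i)$. Then $Z=\Theta(z)$ and $\kappa_i(Z_{-i})=\Theta(z/\tau_i)$, so
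$$H_B=\Theta\big(\max(c,\ \max_i\tau_i,\ B/\Lambda)\big).$$

These distributions are new-longer-than-used. If one of the two arguments in the definition is below $\tau_i$, its factor equals 1. Otherwise the left side vanishes. Hence $R_{\rm BSP}/2\le R\le R_{\rm BSP}$.

The simulations in [1] add at most 50% random delay to a worker-specific base time. If that base time is constant, all three of their clusters belong to this case.

### 7.2 Cluster with heavy-tailed dynamic heterogeneity

Let $c\le1$ and $\mathbb P(X_i>x)=x^{-\alpha}$ for $x\ge1$, with $\alpha>1$ fixed. Then $\mathbb P(\hat X_i>x)=x^{-(\alpha-1)}$. The minimum $U$ of $N$ independent uniform variables satisfies $\mathbb EU^a=\Theta(N^{-a})$ for fixed $a>-1$. Since $\max_iX_i$ and $1/Z$ are distributed as $U^{-1/\alpha}$ and $U^{1/(\alpha-1)}$,
$$R_{\rm BSP}=\Theta\big(N^{1/\alpha}\big),\qquad R=\Theta\big(N^{1/(\alpha-1)}\big).$$
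For $\alpha=2$, keeping the workers busy raises the iteration time from order $\sqrt N$ to order $N$.

### 7.3 Cluster with static heterogeneity and rare stalls

Let $c=1$. A batch of worker $i$ is either normal, with time in $[\tau_i/2,\tau_i]$ where $\tau_i\le1$, or stalled, with time in $[\ell,2\ell]$ where $\ell>1$. Let $q_i=\mathbb P(\hat X_i\ge\ell)<1$ be the fraction of its computing time spent in stalls, and put $\pi=\prod_i(1-q_i)$.

**Corollary 5** In this cluster,
$$R_{\rm BSP}\le2+\sum_i\frac{\tau_iq_i}{1-q_i},\qquad \tfrac14\min(\ell,1/\pi)\le R\le4\min(\ell,1/\pi).$$
If all $\tau_i=1$ and $\ell\ge\max(1,B/N)/\pi$, then $H_B\ge\max(1,B/N)/(3\pi)$.

**Proof** See the Appendix.

For example, take 1024 workers, $q_i=0.01$ and $\ell=10^4$. Then $R_{\rm BSP}<13$, whereas $R\ge2500$.

The larger batches need not make up for this. BSP-SGD takes $O(\max(1,B/N)L\Delta/\varepsilon)$ iterations [15]. Fix $q_i=q\in(0,1)$ and $\tau_i=1$, and take $\ell$ as in the corollary. By Theorem 4(b), in sufficiently long runs, every zero-respecting rule on the ABS-SGD schedule has a worst-case time that exceeds that of BSP-SGD by a factor $\Omega\big((1-q)^{-N}/N\big)$.

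## 8 Conclusions and Future Work

The length-biased batch times determine the iteration time of ABS-SGD within a sharp factor of two. They also determine its batch size statistics and optimal time complexity within universal constants. An idle worker cannot begin a stall, and ABS-SGD can pay exponentially for giving up this protection.

Our results concern long runs. We have not quantified $n_0$ or optimized the constants in Theorems 3 and 4. It would also be useful to treat slowdowns that are correlated across workers.

## A Appendix

### Preparation

A *cell* of worker $i$ is an interval $(a,b]$ between consecutive points of $\Pi_i$. We use three standard facts about the two-sided stationary version of a renewal process (see [16]).

**(F1)** The cell containing a fixed time has length distributed as $\hat X_i$. The distance to its right end is $V_i\hat X_i$, where $V_i$ is independent and uniform on $[0,1]$. The later cell lengths are independent copies of $X_i$, independent of $(\hat X_i,V_i)$.

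**(F2)** (Campbell's formula) The expected sum of a nonnegative function over the boundaries $a\in\Pi_i$ equals $\mu_i^{-1}\int da$ of its expectation with a boundary at $a$ and independent cells distributed as $X_i$ on both sides.

**(F3)** If $X_i$ has a density and a finite mean, the stationary version is mixing. It can be coupled with the version started at $0$ so that the two coincide after an almost surely finite time.

From now on, except in the sharpness examples and Proposition 2, $\Pi_i$ and $\Phi$ refer to independent stationary versions coupled as in (F3). The formulas for $S_{t+1}$ and $K_t$ in Section 5 then hold for all $t\ge t_0$, with $t_0$ almost surely finite. Pathwise statements below concern times after $S_{t_0}$. Earlier iterations do not affect any limit.

We add a virtual worker $0$ with $X_0=\mu_0=c$ and a uniformly random phase. It satisfies (F1) and (F2), and its boundaries are not counted in $K_t$ or $\Phi$. The joint process is the product of a mixing flow and an ergodic flow, so it is ergodic. Almost surely, different workers share no boundary and no cell length.

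The *top cell* at time $s$ is the longest of the $N+1$ cells containing $s$. Let $Z(s)$ be its length, and let $Z_{-i}(s)$ be the largest length when worker $i$ is left out. A *piece* is a maximal interval $(a,b]$ on which the top cell is constant.

A boundary $a\in\Pi_i$ is an *opening* if the cell starting there is longer than $Z_{-i}(a)$. It is a *closing* if the cell ending there is longer than $Z_{-i}(a)$. In either case, its *length vector* lists the length of that cell and the lengths of the other workers' cells at $a$.

**Lemma 6**

(i) Each cell, and hence each piece, contains at most one synchronization time.

(ii) $\int_{S_t}^{S_{t+1}}ds/Z(s)\le2$.

(iii) Let $a\in\Pi_i$ be the left end of a piece. Either $a$ is an opening and the piece lies in the cell starting there, or $a$ is a closing and the piece has length at most $Z_{-i}(a)$.

(iv) Let $\chi\ge0$ be a function of the length vector. Its expected sum over the openings in $[0,1]$ is $\mathbb E[\chi(\hat X_0,\dots,\hat X_N)/Z]$. The same holds for closings.

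*Proof.* (i) If $S_t$ lies in a real cell $(a,b]$, then $S_{t+1}\ge b+c$. For a virtual cell, use $S_{t+1}\ge S_t+c$.

(ii) The interval $(S_t,S_{t+1}-c]$ is empty or lies in one cell of the last worker to arrive. There $Z(s)$ is at least the length of the interval, which therefore contributes at most 1. The remainder has length $c$, and $Z(s)\ge c$.

(iii) Only the cell of worker $i$ changes at $a$. If the new top cell belongs to $i$, the first case holds. Otherwise the new top cell has length $Z_{-i}(a)$. Since the top cell changed, the old one belonged to $i$.

(iv) By (F2) for worker $i$, (F1) for the others, and independence, the expected sum is
$$\sum_{i=0}^N\frac1{\mu_i}\mathbb E\big[\chi(\hat X_0,\dots,X_i,\dots,\hat X_N)\mathbf 1\{X_i>Z_{-i}\}\big]
=\sum_{i=0}^N\mathbb E\Big[\frac{\chi(\hat X)}{\hat X_i}\mathbf 1\{\hat X_i>Z_{-i}\}\Big].$$
Exactly one indicator on the right equals 1, and for that index $\hat X_i=Z$. ∎

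### Proofs to Theorem 1

**Existence.** Let $n(a,b)=\min\{k\ge0:\Phi^k(a)\ge b\}$. Since $\Phi$ is nondecreasing, $n(a,e)\le n(a,b)+n(b,e)$ for $a\le b\le e$. Also $n(a,b)\le(b-a)/c+1$.

Kingman's theorem [17] says that a stationary, integrable, nonnegative subadditive array has an almost sure growth rate. With monotonicity in $u$, it gives $n(0,u)/u\to\theta$. For large $u$ we have $|n(a,u)-n(0,u)|\le|a|/c+1$. So $\theta$ does not depend on the starting point, and it is constant by ergodicity. Starting at $S_{t_0}$ shows that synchronization times have density $\theta$.

**Bounds.** Summing Lemma 6(ii) and applying the ergodic theorem gives $1/H\le2\theta$.

By Lemma 6(i) and (iii), $\theta$ is at most the density of openings plus the density of closings. Each density is $1/H$, by Lemma 6(iv) with $\chi=1$. Hence $\theta\le2/H$.

It follows that $S_t/t\to R=1/\theta\in[H/2,2H]$. The renewal strong law gives $\sum_{t<T}K_t\sim\Lambda S_T\sim\Lambda RT$.

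**The constant 2 is optimal.** Take $N=1$, $c=1$ and $X_1\in(1-\delta,1)$ with $\delta<1/2$. Then $H=1$. Every iteration has two batches, so $R\ge2(1-\delta)$.

**The constant 1/2 is optimal.** Take $N=2$, $0<p<1/2$, $c=p^2$ and $X_2\in[1,2]$. Let $X_1$ be long, in $[6,7]$, with probability $p$, and short, in $(p^2,2p^2)$, otherwise.

Consider a long cell $(a,b]$, and let $S_t$ be the last synchronization time not exceeding $a$. Then $a<S_{t+1}\le a+2+c$. The next boundary of worker 2 comes by time $a+4+c<b$, so $S_{t+2}=b+c$. Thus every long cell contains a synchronization time, and so does every short cell that follows a long one. This gives
$$1/R\ge(2p-p^2)/\mu_1.$$
Since $Z\ge\max(1,\hat X_1)$,
$$1/H\le\mathbb E[1/\hat X_1;\ \hat X_1\text{ long}]+\mathbb P(\hat X_1\text{ short})\le(p+2p^2)/\mu_1.$$
Hence $R/H\le(1+2p)/(2-p)$, which tends to $1/2$ as $p\to0$. ∎

### Proofs to Proposition 2

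Let $\mathcal F_t$ be generated by the batch times of iterations $0,\dots,t-1$. It determines $S_{t+1}$ and the times at which workers enter iteration $t$. In iteration $t$, each worker consumes its batch times up to a stopping time. By induction, the unused batch times given $\mathcal F_t$ are independent and have their original laws.

Let $Y_t$ be the longest of the $N$ first batches of iteration $t$. The $Y_t$ are independent copies of $\max_iX_i$. Each of these batches starts no earlier than $S_t$ and ends by $S_{t+2}-c$. So $S_{t+2}-S_t\ge c+Y_t$, and averaging gives $2R\ge R_{\rm BSP}$.

Given $\mathcal F_t$, the overshoots $O_i$ of the workers beyond $S_{t+1}$ are independent, and $S_{t+2}-S_{t+1}=c+\max_iO_i$. Condition on the start of the batch that crosses $S_{t+1}$. The new-longer-than-used property then gives $\mathbb P(O_i>y\mid\mathcal F_t)\le\mathbb P(X_i>y)$. Hence $\mathbb ES_t\le tR_{\rm BSP}$, and Fatou's lemma gives $R\le R_{\rm BSP}$. ∎

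### Proofs to Theorem 3

The function $\psi$ is subadditive, and $\psi(\theta y)\ge\theta\psi(y)$ for $\theta\in[0,1]$. The function $\kappa_i$ is nondecreasing, is at least 1, and satisfies $\kappa_i(\theta z)\ge\theta\kappa_i(z)$ for $\theta\in(0,1]$.

Let $0=T_0<T_1<\cdots$ be the partial sums of independent copies of $X_i$. Put $\nu_i(z)=|\{n\ge0:T_n\le z\}|$.

**Lemma 7**

(i) For $z>0$, $\kappa_i(z)\le\mathbb E\nu_i(z)\le2\kappa_i(z)$ and $\mathbb E\nu_i(z)^2\le8\kappa_i(z)^2$.

(ii) If $Y\ge0$, $\mathbb EY\ge\alpha m$ and $\mathbb EY^2\le8m^2$, where $m\ge0$ and $0<\alpha\le1$, then $\mathbb E\psi(Y)\ge\alpha^2\psi(m)/8$.

*Proof.* (i) The first bounds are Erickson's [12]. The first $\nu_i(z)$ batch times, each truncated at $z$, have a sum in $[z,2z]$, and Wald's identity applies. Next,
$$\nu_i(z)^2\le2\sum_{k\le n}\mathbf 1\{T_k\le z,\ T_n-T_k\le z\},$$
and the right side has mean $2(\mathbb E\nu_i(z))^2$.

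(ii) Assume $m>0$ and put $y_0=4m/\alpha\ge m$. Then
$$\psi(y)\ge\psi(y_0)\min(1,y/y_0)\ge\psi(m)\Big(\frac y{y_0}-\frac{y^2}{4y_0^2}\Big).$$
Taking expectations gives at least $\psi(m)(\alpha^2/4-\alpha^2/8)$. ∎

**The identity.** For $z>0$,
$$\mathbb E\frac1{\max(z,\hat X_i)}=\frac{\mathbb E\min(X_i,z)}{\mu_iz}=\frac1{\mu_i\kappa_i(z)}.$$
Conditioning on $Z_{-i}$ gives $\mathbb E[\kappa_i(Z_{-i})/Z]=1/\mu_i$. Thus $\mathbb E[Q/Z]=\Lambda$, and $\rho(\psi)\le\psi(1)\Lambda<\infty$.

**Upper bound.** For a piece $P=(a,b]$, let $k(P)$ count the real boundaries in $[a,b)$. By Lemma 6(i), $[a,b)$ meets at most two windows $[S_t,S_{t+1})$. By subadditivity, the upper long-run rate of $\sum_t\psi(K_t)$ is at most twice that of $\sum_P\psi(k(P))$. End effects vanish because $S_{t+1}/S_t\to1$.

We attach a count $k$ to every opening and every closing $a\in\Pi_i$, and evaluate $Q$ at its length vector.

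- At an opening whose cell has length $z$, let $k$ count the real boundaries in $[a,a+z)$. Worker $i$ contributes one if it is real. Given the length vector, any other real worker $j$ contributes at most $2\kappa_j(z)=2\kappa_j(Z_{-j})$ in expectation.
- At a closing, let $k$ count the real boundaries in $[a,a+Z_{-i}(a))$. Given the length vector, each real worker $j$ contributes at most $2\kappa_j(Z_{-i})\le2\kappa_j(Z_{-j})$ in expectation.

These estimates use (F1), (F2) and Lemma 7(i). In both cases the conditional mean of $k$ is at most $2Q$. By Jensen's inequality, that of $\psi(k)$ is at most $2\psi(Q)$.

By Lemma 6(iii), $k(P)$ is at most one of the counts attached to the left end of $P$. Lemma 6(iv) and the ergodic theorem now bound the upper rate of $\sum_P\psi(k(P))$ by $4\rho(\psi)$. This proves the upper bound $8\rho(\psi)$.

**Lower bound.** Write $\underline\rho$ for the limit inferior in the theorem. At time $s$, let $I$ be the owner of the top cell and $b$ its right end. Let $r_i(b)$ be the largest distance from $b$ to the right end of a cell containing $b$, over all workers $j\ne i$, including worker $0$. Define two counts:

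- $A(s)$ is the number of boundaries in $[s,b]$ of real workers other than $I$.
- $A'(s)$ is the number of boundaries of worker $I$ in $[b,b+r_I(b)]$ if $I\ge1$, and is $0$ if $I=0$.

If $s\in[S_t,S_{t+1})$, Lemma 6(i) gives $b<S_{t+2}$ and then $b+r_I(b)<S_{t+3}$. Therefore
$$A(s)\le K_t+K_{t+1},\qquad A'(s)\le K_t+K_{t+1}+K_{t+2}.$$
Apply $\psi$, divide by $Z(s)$ and integrate over $s$. Subadditivity, Lemma 6(ii) and the ergodic theorem yield
$$\mathbb E\frac{\psi(A)}Z\le4\underline\rho,\qquad\mathbb E\frac{\psi(A')}Z\le6\underline\rho,\tag{2}$$
with all variables evaluated at $s=0$.

Split $Q=Q_1+Q_2$, where
$$Q_1=\sum_{j\ge1,\ j\ne I}\kappa_j(Z),\qquad Q_2=\kappa_I(Z_{-I})\mathbf 1\{I\ge1\}.$$

*The term $Q_1$.* Condition on the cell lengths at time $0$. By (F1), worker $j$ contributes $\nu_j(V_IZ-V_j\hat X_j)$ to $A$. This lies between $\nu_j((V_I-V_j)Z)$ and $\nu_j(Z)$.

Since $\mathbb E(V_I-V_j)_+=1/6$, the conditional mean of $A$ is at least $Q_1/6$. By Minkowski's inequality, its conditional second moment is at most $8Q_1^2$. Lemma 7(ii) gives
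$$\mathbb E\frac{\psi(A)}Z\ge\frac1{288}\,\mathbb E\frac{\psi(Q_1)}Z.\tag{3}$$

*The term $Q_2$.* Fix $i\ge1$. Condition on $\hat X_i=x$ and $V_i=v\le1/2$, and put $b=vx$. The other workers remain stationary. Let $D_s=\{Z_{-i}(s)<x\}$, so that $D_0=\{I=i\}$. Put
$$\varphi(r)=\psi(\kappa_i(r)),\qquad h=\varphi\big(\min(r_i(b),x/2)\big).$$
The cells of worker $i$ after $b$ are independent of the other workers. Lemma 7 with $\alpha=1$ therefore gives
$$\mathbb E[\psi(A');D_0]\ge\tfrac18\,\mathbb E[h;D_0].$$

On $D_0\setminus D_b$, another worker has a cell of length at least $x$ that contains $b$ but not $0$. That cell ends no earlier than time $x$, so $r_i(b)\ge x/2$. Thus $h$ takes its largest possible value $\varphi(x/2)$ on this event. Stationarity gives $\mathbb P(D_0\setminus D_b)=\mathbb P(D_b\setminus D_0)$, and hence
$$\mathbb E[h;D_0]\ge\mathbb E[h;D_b].$$

By (F1) at time $b$, we have $r_i(b)\ge VZ_{-i}(b)$ for a uniform $V$ independent of $Z_{-i}(b)$. On $D_b$ this implies $h\ge\min(V,1/2)\,\varphi(Z_{-i}(b))$. Since $\mathbb E\min(V,1/2)=3/8$, stationarity gives
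$$\mathbb E[h;D_b]\ge\tfrac38\,\mathbb E[\varphi(Z_{-i});\ Z_{-i}<x].$$

Divide by $x$, integrate over $v\le1/2$ and the law of $\hat X_i$, and sum over $i$. We obtain
$$\mathbb E\frac{\psi(A')}Z\ge\frac3{128}\,\mathbb E\frac{\psi(Q_2)}Z.\tag{4}$$

Finally, (2)–(4) and subadditivity give $\rho(\psi)\le(288\cdot4+\frac{128}3\cdot6)\,\underline\rho=1408\,\underline\rho$. ∎

### Proofs to Theorem 4

Put $w_t=\min(1,K_t/B)$ and $W(u)=\sum_{t:S_t\le u}w_t$.

**A timing estimate uniform in $B$.** Let $\psi_B(k)=\min(k,B)$. Then $\rho(\psi_B)=B/H_B$ increases to $\rho(\psi_\infty)=\Lambda$. Choose $m$ with $\rho(\psi_{2^m})\ge\Lambda/2$. Between neighbors of the finite grid $\{1,2,4,\dots,2^m,\infty\}$, the value $\rho(\psi_B)$ changes by a factor of at most 2.

Apply Theorem 3 at the grid points, with its constants relaxed to $1500$ and $9$, and use the monotonicity of $\psi_B$ in $B$. We get a number $u_0$, depending only on the cluster, and a timing event $\mathcal G$ of probability at least $0.9$ on which
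$$\frac u{3000H_B}\le W(u)\le\frac{18u}{H_B}\qquad\text{for all }u\ge u_0,\ B\ge1.\tag{5}$$
Since $H_B\ge c$, a sufficiently large $n_0$ ensures that both times in the theorem exceed $u_0$. Below we condition on all batch times, which leaves the law of the samples unchanged.

**Part (a).** Put $y_t=x_{t+1}$. Then $y_0=x_0$, $y_{t+1}=y_t-\gamma_t\bar G_t$, and $x_t-y_t=\gamma_{t-1}\bar G_{t-1}$. Both $x_t$ and $y_t$ depend only on samples from iterations before $t$. Define $v_t=\mathbb E\|\nabla f(x_t)\|^2$ and
$$e_t=\gamma_t^2\,\mathbb E\|\bar G_t\|^2\le\gamma_t^2\Big(v_t+\frac{\sigma^2}{M_rK_t}\Big),\qquad e_{-1}=0.$$
Smoothness and Young's inequality give
$$\begin{aligned}\mathbb Ef(y_{t+1})&\le\mathbb Ef(y_t)-\gamma_t\,\mathbb E\langle\nabla f(y_t),\nabla f(x_t)\rangle+\tfrac L2e_t\\&\le\mathbb Ef(y_t)-\gamma_tv_t+\tfrac L2\big(\gamma_t^2v_t+e_{t-1}+e_t\big).\end{aligned}$$

Sum over all $t$ with $S_t\le u$. Since $L\gamma_t\le1/6$ and $L\gamma_t\sigma^2/(M_rK_t)\le\varepsilon/6$, we obtain $\frac34\sum\gamma_tv_t\le\Delta+\frac\varepsilon6\sum\gamma_t$. Equivalently,
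$$\frac{\sum w_tv_t}{W(u)}\le\frac{8L\Delta}{W(u)}+\frac{2\varepsilon}9.$$

Take $C_2=72\cdot3000$ and $u=C_2H_BL\Delta/\varepsilon$. On $\mathcal G$, the right side is at most $\varepsilon/3$ by (5). Markov's inequality shows that $\mathcal T_\varepsilon\le u$ with conditional probability at least $2/3$. The total probability is at least $3/5$.

**Part (b).** Let $\operatorname{prog}(x)$ be the largest index of a nonzero coordinate of $x$, with $\operatorname{prog}(0)=0$. By [14, Lemma 2], for each $d$ there is $F:\mathbb R^d\to\mathbb R$ such that:

- $F(0)-\inf F\le12d$;
- $\nabla F$ is $152$-Lipschitz and $\|\nabla F\|_\infty\le23$;
- $\operatorname{prog}(\nabla F(x))\le\operatorname{prog}(x)+1$;
- $\|\nabla F(x)\|>1$ whenever $x_d=0$.

Take $n_0\ge1824$ and set
$$d=\Big\lfloor\frac{L\Delta}{1824\varepsilon}\Big\rfloor,\qquad\eta=\frac{152\sqrt\varepsilon}L,\qquad f(x)=\eta\sqrt\varepsilon\,F(x/\eta).$$
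Then $f$ is $L$-smooth, $f(0)-\inf f\le\Delta$, and $\|\nabla f(x)\|^2>\varepsilon$ whenever $x_d=0$.

Following [14], let $\xi$ be Bernoulli with parameter $p=\min(1,529\varepsilon/\sigma^2)$. Obtain $g(x;\xi)$ from $\nabla f(x)$ by multiplying coordinate $\operatorname{prog}(x)+1$, if it exists, by $\xi/p$. This estimator is unbiased, and its variance is at most $529\varepsilon(1-p)/p\le\sigma^2$.

All samples of iteration $t$ are evaluated at $x_t$. Under a zero-respecting rule, the largest coordinate index discovered therefore grows by at most one per iteration. It can grow only if some sample has $\xi=1$, which has probability at most $\min(1,pM_rK_t)\le529w_t$.

The event $\mathcal T_\varepsilon\le u$ requires $d$ such iterations. Take $u=C_1H_BL\Delta/\varepsilon$. Markov's inequality, (5) and $d\ge L\Delta/(3648\varepsilon)$ give
$$\mathbb P(\mathcal T_\varepsilon\le u)\le0.1+529\cdot18\cdot3648\,C_1.$$
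This is below $2/5$ for a small universal $C_1$. ∎

### Proofs to Corollary 5

By the definition of $q_i$,
$$\mathbb E[X_i;\text{stalled}]=\frac{q_i}{1-q_i}\,\mathbb E[X_i;\text{normal}]\le\frac{\tau_iq_i}{1-q_i}.$$
The maximum of the $X_i$ is at most 1 plus the sum of the stalled times. This bounds $R_{\rm BSP}$.

With probability $\pi$ we have $Z=1$, and otherwise $Z\in[\ell,2\ell]$. Hence $\max(\pi,1/(2\ell))\le1/H\le\pi+1/\ell$, and Theorem 1 gives both bounds on $R$.

If all $\tau_i=1$, then $Q\le2N$ on the event $Z=1$. Therefore
$$\frac1{H_B}\le\pi\min\Big(1,\frac{2N}B\Big)+\frac1\ell\le\frac{3\pi}{\max(1,B/N)}.\qquad∎$$
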